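# NONPARAMETRIC AUTOREGRESSION UP TO THE EDGE OF THE SUPPORT

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence theorems for kernel and wavelet regression with dependent data usually exclude the edge of the support. In this paper, the rate on the whole support is found for nonlinear autoregressions with bounded innovations. Suppose that the model forgets its initial state at a geometric rate $\lambda$, that the regression function has Hölder smoothness $s>1$, and that the innovation density behaves like a power $\kappa-1\ge0$ of the distance to the ends of its range. For every order of autoregression, the minimax rate in the uniform norm is then $(w_ne^{-w_n})^s$, where $w_n^2=2\kappa^{-1}\ln(1/\lambda)\ln n$. This is slower than every power of $n$. For first order models with uniform innovations, the exact minimax constant is obtained.

The forgetting assumption is then removed in the first order case. Every bounded Hölder function can be estimated at a rate $\exp(-c\sqrt{\ln n})$ for almost every noise amplitude. Smooth models with uniform innovations and an interval as support fall into three regimes, according to the dynamics of the two endpoints.

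**Key Words:** Nonlinear Autoregression, Edge Effect, Bounded Innovations, Minimax Constant, Complete Convergence in Probability.

## 1 Introduction

A basic problem of time series analysis is to recover the function $r$ in

$$y_t=r(\mathbf X_t)+\xi_t,\qquad \mathbf X_t=(y_{t-1},\dots,y_{t-d}),\tag{1}$$

from the data $\{\mathbf X_t,y_t\}_{t=1}^n$. If the innovations $\xi_t$ are bounded and the model is stable, the states fill out a compact set $M$. How accurately can $r$ be estimated on all of $M$?

Much is known away from the edge. Györfi et al. (1989) and Truong and Stone (1992) proved uniform convergence on sets where the design density is bounded below. Hansen (2008) allowed expanding sets, with bounds that deteriorate as the density falls. Kurisu et al. (2022) gave minimax rates for an averaged loss. Delattre and Gaïffas (2011) gave pointwise bounds in terms of the observed occupation time.

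Xiong and Milliken (1996) proved complete convergence of a wavelet estimator under uniform mixing, again on sets where the density is bounded below. They then simulated an autoregression with uniform innovations and concluded that wavelets have an advantage at the boundary. Their theorem does not cover the boundary, and so it leaves open what any method can achieve there.

In an autoregression, the amount of data near the edge is determined by the unknown function. Reaching the edge may require a long run of nearly extreme innovations. The probability of coming within $h$ of it is then about $\exp(-c\ln^2h)$. Such tails are known for linear series (Davis and Resnick, 1991; Dunker et al., 1998) and for random diffeomorphisms of the line (Lamb et al., 2024). For independent data, Gaïffas (2005) showed that a prescribed, rapidly vanishing design density makes pointwise estimation very slow. These are the closest earlier results. To our knowledge, the minimax problem for (1) on its whole support has not been solved before.

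We find its rate for stable models of every order, and its exact constant in the first order case with uniform innovations. We also show that slow convergence is not confined to a least favorable model. It holds for confidence bands at every smooth model whose derivative in the last lag does not vanish on $M$. The lower bounds cover all methods, including wavelet estimators at any resolution.

The estimator is defined in Section 2, and the set $M$ is studied in Section 3. The main results are stated and proved in Section 4. Section 5 treats the model simulated by Xiong and Milliken, which turns out to have a polynomial rate.

## 2 Hölder Classes and the Envelope Estimator

The innovations are i.i.d. and independent of $\mathbf X_1$. They have a density $q$ on $[-\sigma,\sigma]$ such that, for some $\kappa\ge1$ and positive constants $c_0,C_0$,

$$c_0(\sigma-|u|)^{\kappa-1}\le q(u)\le C_0(\sigma-|u|)^{\kappa-1},\qquad |u|<\sigma.\tag{2}$$

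The uniform distribution has $\kappa=1$. We use the maximum norm on $R^d$, with closed balls $B(x,h)$, and write $\|g\|_M=\sup_M|g|$. The positive constants $c$ and $C$ may change from line to line.

**Definition 2.1**

Let $s>0$, $k=\lceil s\rceil-1$ and $\gamma=s-k$. For $L>0$, the class $H(s,L)$ consists of the $k$ times differentiable functions with

$$[f]_s=\max_{|\alpha|=k}\ \sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{|x-x'|^\gamma}\le L.$$

Put $c_s=\Gamma(\gamma+1)/\Gamma(s+1)$. The next lemma identifies $c_s$ as the cost of extrapolation.

**Lemma 2.1**

Let $d=1$.

(a) The error of the Taylor polynomial of degree $k$ of $g$, at distance $h$, is at most $c_s[g]_sh^s$.

(b) For each $\epsilon\in(0,1)$ there is a compactly supported $G$ with $[G]_s\le1$, $G=0$ on $(-\infty,0]$, and $G(x)=(1-\epsilon)c_sx^s$ on $[0,1]$.

Proof: The $k$-fold integral of $x^\gamma$ is $c_sx^s$, which gives (a). For (b), let $G_0$ vanish on $(-\infty,0]$ and have $G_0^{(k)}(x)=\min(x_+,1)^\gamma$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Since $G_0$ is a polynomial of degree $k$ on $[1,\infty)$, the function $G_0(x)(1-\chi(x/R))$ has $k$-th derivative $O(1)$ and $(k+1)$-th derivative $O(1/R)$. Its seminorm is therefore $O(R^{-\gamma})$. Take $G(x)=(1-\epsilon)G_0(x)\chi(x/R)$ with $R$ large. ∎

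**Definition 2.2**

Let

$$\mathcal C_n=\{f\in H(s,L):\ |y_t-f(\mathbf X_t)|\le\sigma,\ 1\le t\le n\}.$$

Let $r_n^+(x)$ and $r_n^-(x)$ be the supremum and infimum of $f(x)$ over $\mathcal C_n$. The envelope estimator is $\hat r_n=(r_n^++r_n^-)/2$, taken to be $0$ where an envelope is infinite. Its half-width on $M$ is $W_n=\|r_n^+-r_n^-\|_M/2$.

This is the set membership method of Milanese and Novara (2004), applied to a Hölder class. It uses $s$, $L$ and $\sigma$, but no bandwidth or resolution level. If $r\in H(s,L)$, then $r\in\mathcal C_n$, so that

$$r_n^-\le r\le r_n^+\qquad\text{and}\qquad\|\hat r_n-r\|_M\le W_n.$$

## 3 Attractors and Mixing Conditions

Let $r$ be continuous and put $\Phi(x,u)=(r(x)+u,x_1,\dots,x_{d-1})$, so that $\mathbf X_{t+1}=\Phi(\mathbf X_t,\xi_t)$. Write $\Phi_T(x,\mathbf u)$ for the state reached from $x$ with inputs $\mathbf u\in[-\sigma,\sigma]^T$.

Let $\Delta(y)$ be the total variation distance between the laws of $\xi_1$ and $\xi_1+y$. Then $\Delta(y)\to0$ as $y\to0$. For uniform innovations, $\Delta(y)\le|y|/2\sigma$.

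**Definition 3.1**

An attractor is a minimal nonempty compact set $M$ such that $\Phi(M\times[-\sigma,\sigma])\subset M$.

Such sets are studied, for example, by Zmarrou and Homburg (2007). By compactness and continuity, $M$ carries a stationary law $\mu$. Unless another initial law is named, $\mathbf X_1$ has law $\mu$. Let $D(x)$ be the distance from $x$ to the complement of $M$.

**Lemma 3.1**

(a) For every $T$, each point of $M$ equals $\Phi_T(x,\mathbf u)$ for some $x\in M$ and some $\mathbf u$.

(b) Each nonempty relatively open $U\subset M$ is entered within a bounded number of steps, with probability bounded below, from every state in $M$. In particular, $\mu$ has support $M$.

(c) Suppose that $d=1$ or that $r$ is locally Lipschitz. Then for $x\in M$,

$$D(\Phi_d(x,\mathbf u))\ge c\min_i(\sigma-|u_i|).$$

For small $h$, each point of $M$ is within $Ch$ of the center of a ball of radius $h$ contained in $M$.

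Proof: The set $\Phi(M\times[-\sigma,\sigma])$ is compact and invariant, so it equals $M$. This gives (a).

For the same reason, the points reachable from any $x\in M$ are dense in $M$. Hence the probability of being in $U$ after $T$ steps is positive for some $T$. This probability is lower semicontinuous in $x$, and compactness gives (b).

The inputs that lead from $x$ to a prescribed state in $d$ steps are obtained by solving (1). They are locally Lipschitz functions of that state, and $\Phi_d(x,\cdot)$ is also Lipschitz. When $d=1$, both maps are translations. This proves the inequality in (c). For the last assertion, use (a) and move each input a distance of order $h$ into the interval. ∎

**Definition 3.2**

Let $0<\lambda<1$. The function $r$ is $(A,\lambda)$-stable if

$$|\Phi_T(x,\mathbf u)-\Phi_T(x',\mathbf u)|\le A\lambda^T|x-x'|$$

for all $T\ge0$, all $x,x'\in R^d$ and all inputs $\mathbf u$.

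**Example:** Suppose that $|r(x)-r(x')|\le\sum a_i|x_i-x_i'|$ and $\sum a_i\lambda^{-i}\le1$. By induction, $r$ is $(\lambda^{1-d},\lambda)$-stable. A linear model is $(A,\lambda)$-stable for some $A$ whenever its companion matrix has spectral radius less than $\lambda$.

**Lemma 3.2**

If $r$ is $(A,\lambda)$-stable, then

$$|\Phi_T(x,\mathbf u)-\Phi_T(x',\mathbf u')|\le A\lambda^T|x-x'|+A\sum_{i=1}^T\lambda^{T-i}|u_i-u_i'|.\tag{3}$$

The attractor and its stationary law are unique. The attractor is connected, with diameter at most $2\sigma A/(1-\lambda)$. For $T\ge d$, the laws of the states reached in $T$ steps from $x$ and $x'$ differ in total variation by at most

$$d\sup\{\Delta(y):|y|\le C\lambda^T|x-x'|\}.\tag{4}$$

Proof: Changing one input at a time gives (3). An infinite sequence of past inputs therefore determines a limiting state, which depends continuously on the sequence. These limits form a compact connected invariant set contained in every nonempty closed invariant set. Its diameter is bounded by (3), and $\mu$ is the law of the limit for random inputs.

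For (4), use the same innovations for $T-d$ steps. Then couple the next $d$ values maximally, one at a time, noting that $r$ is $A\lambda$-Lipschitz. ∎

Stable models are thus uniformly ergodic on $M$, and hence uniformly mixing at a geometric rate. The slow rates below are not caused by slow mixing.

**Lemma 3.3**

Let $d=1$, let the innovations be uniform, and let $M=[a,b]$. Put $F_z(h)=\mu(B(z,h))$ and $F=\min(F_a,F_b)$. From any state in $M$, the law after $T$ steps is within $Ce^{-cT}$ of $\mu$ in total variation. The density of $\mu$ is locally bounded below on $(a,b)$, and for $h\le\sigma$ it is at least $cF(h)/h$ on $[a+h,b-h]$. The constants $c,C$ are uniform over $\lambda$-Lipschitz functions, for fixed $\lambda<1$.

Proof: By Lemma 3.1(a), $r(M)=[a+\sigma,b-\sigma]$. So $r$ has a fixed point $x_0$ in this interval. Let $U$ be the set where both $|x-x_0|$ and $|r(x)-x_0|$ are less than $\sigma/2$. From any state in $U$, the next value has density $1/2\sigma$ on $U$. With Lemma 3.1(b), this gives Doeblin's condition and hence the geometric bound.

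The density of $\mu$ at $y$ is $\mu\{x:|r(x)-y|\le\sigma\}/2\sigma$. Since $\mu$ has full support, this is locally bounded below on $(a,b)$. It is nonincreasing on $[b-2\sigma,b]$, so it is at least $F_b(h)/h$ on $[b-\sigma,b-h]$. The left end is symmetric. On $[a+\sigma,b-\sigma]$ the density is at least $c$, while $F(h)/h\le1/2\sigma$.

For $\lambda$-Lipschitz $r$, the uniform geometric bound follows from (4). The density at $y=r(x)$, $x\in M$, is at least $\mu(B(x,\sigma))/2\sigma$. By Lemma 3.1(a) and (3), this is bounded below uniformly: it suffices that a fixed number of innovations be close to the inputs leading to $x$. ∎

## 4 Rates of Convergence up to the Edge

We state the results first, and then prove them through a series of lemmas. For $0<\lambda<1$, put

$$\Lambda=\ln(1/\lambda),\qquad w_n=\sqrt{2\Lambda\kappa^{-1}\ln n},\qquad\delta_n=w_ne^{-w_n}.$$

Let $\mathcal R$ be the class of $(A,\lambda)$-stable functions in $H(s,L)$. In each loss, $M$ is the attractor of the true function. Infima are over all estimators $\tilde r_n$.

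**Theorem 4.1**

Let $d\ge1$, $s>1$ and $A\ge\lambda^{1-d}$, and assume (2). There are constants $c,C>0$ such that

$$\sum_n\sup_{r\in\mathcal R}P_r(W_n>C\delta_n^s)<\infty$$

and

$$\liminf_{n\to\infty}\ \inf_{\tilde r_n}\ \sup_{r\in\mathcal R}P_r(\|\tilde r_n-r\|_M\ge c\delta_n^s)\ge\tfrac12.$$

In the same sense, $\delta_n^s$ is the minimax rate for the largest attainable value of the series, $\beta(r)=\max\{x_1:x\in M\}$.

For uniform innovations and $\rho>0$, define

$$\delta_n^*(\lambda,\rho)=\frac{2\sigma\rho}{e\Lambda}\,\lambda^{-s-1/2}\,\delta_n,\qquad\psi_n(\lambda,\rho)=c_sL\,\delta_n^*(\lambda,\rho)^s.$$

**Theorem 4.2**

Let $d=1$, $A=1$ and $s>1$, and let the innovations be uniform. Put $\psi_n=\psi_n(\lambda,1)$. For every $\epsilon>0$,

$$\sup_{r\in\mathcal R}P_r(W_n>(1+\epsilon)\psi_n)\to0$$

and

$$\liminf_{n\to\infty}\ \inf_{\tilde r_n}\ \sup_{r\in\mathcal R}P_r(\|\tilde r_n-r\|_M\ge(1-\epsilon)\psi_n)\ge\tfrac12.$$

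As in Korostelev (1993) and Donoho (1994), the constant comes from a problem of optimal recovery. Here that problem is extrapolation across a strip of width $\delta_n^*$.

An estimator can guess any single function correctly, so lower bounds for an individual model are stated for confidence bands.

**Definition 4.1**

A band has error level $\alpha<1/2$ if it covers $f(x)$ with probability at least $1-\alpha$ for every true function $f\in H(s,L)$, every $x\in R^d$ and every initial law. A sequence $\eta_n$ is unavoidable at $r$ if, for every $\alpha<1/2$, every such sequence of bands satisfies

$$\liminf_{n\to\infty}P_r(\text{largest half-width on }M\ge\eta_n)\ge1-2\alpha.$$

The envelope band has $\alpha=0$. So an unavoidable sequence is a lower bound for $W_n$ with probability tending to one.

**Theorem 4.3**

Let $d\ge1$, $s>1$ and $[r]_s<L$. Assume (2), and let $M$ be an attractor of $r$.

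(a) If $\partial r/\partial x_d$ does not vanish on $M$, then $\exp(-C\sqrt{\ln n})$ is unavoidable for some $C$.

(b) Let $r$ be linear, with spectral radius $\lambda\in(0,1)$. Then $\ln W_n/w_n\to-s$ in probability, and $\exp(-(s+\epsilon)w_n)$ is unavoidable for every $\epsilon>0$.

The next theorem assumes neither stability nor differentiability.

**Theorem 4.4**

Let $d=1$ and $s>0$, and let $r\in H(s,L)$ be bounded. For Lebesgue almost every $\sigma>0$, every density satisfying (2) and every attractor $M$, there is a $c>0$ such that

$$\sum_nP_r\big(W_n>\exp(-c\sqrt{\ln n})\big)<\infty.$$

**Definition 4.2**

Let $d=1$ and $M=[a,b]$. The sources of $b$ are the maximizers of $r$ on $M$, and the sources of $a$ are its minimizers. An edge cycle is either one endpoint that is its own only source, or the two endpoints when each is the only source of the other. In both cases $r'$ is required to be nonzero on the cycle. Its multiplier is the geometric mean of $|r'|$ over its points.

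**Theorem 4.5**

Let $d=1$ and $s>1$, and let the innovations be uniform. Suppose that $r$ has $k+1$ continuous derivatives, that $[r]_s<L$, and that the attractor $M$ is an interval.

(a) If there is no edge cycle, then $P_r(W_n\le n^{-c})\to1$ for some $c>0$.

(b) Suppose that the largest multiplier is $\lambda<1$, and let $\rho^2$ be the maximum of $|r'|/\lambda$ on a cycle with that multiplier. Then $W_n/\psi_n(\lambda,\rho)\to1$ in probability, and $(1-\epsilon)\psi_n(\lambda,\rho)$ is unavoidable for every $\epsilon>0$.

(c) If some multiplier is at least $1$, then $\exp(-\epsilon\sqrt{\ln n})$ is unavoidable for every $\epsilon>0$.

For bounded $r$, Theorem 4.4 confines case (c) to a null set of amplitudes. That case does occur. Take $\sigma=1/2$ and a smooth compactly supported $r$ equal to $x-\frac12\sin x$ on $[-\pi/2,\pi/2]$. This interval is invariant, and it is an attractor because $|r(x)-x|<\sigma$ in its interior. Both multipliers equal $1$.

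The first two lemmas turn visits of the series into bounds on $W_n$. The polynomial step is the usual norming set argument (Jetter et al., 1999).

**Lemma 4.1**

Let $r\in H(s,L)$, and suppose that $d=1$ or $r$ is locally Lipschitz. Let $h$ be small. Suppose that every ball $B(x,h)$, $x\in M$, is entered within $T$ steps with probability at least $p$, from every state in $M$. Then

$$P(W_n>Ch^s)\le Ch^{-d}\exp\big(-c\,p\,h^{s\kappa}\lfloor n/(T+1)\rfloor\big).$$

The constants are uniform over $\mathcal R$.

Proof: Cover $M$ by $Ch^{-d}$ such balls, and divide time into blocks of length $T+1$. Fix a ball. Given the past, each block has probability at least $cph^{s\kappa}$ of containing a time with $\mathbf X_t$ in the ball and $\xi_t>\sigma-h^s$. The same holds with $\xi_t<-\sigma+h^s$. Except with the stated probability, every ball receives both kinds of visit.

Let $f\in\mathcal C_n$ and $g=f-r$. Since $|\xi_t-g(\mathbf X_t)|\le\sigma$, we have $g>-h^s$ at a visit of the first kind and $g<h^s$ at one of the second kind. By continuity, every ball contains a point where $|g|\le h^s$.

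Fix $x\in M$ and a large constant $K$. By Lemma 3.1(c), $M$ contains a ball $B$ of radius $Kh$ within $CKh$ of $x$. Let $Q$ be the Taylor polynomial of $g$ at $x$. Each point of $B$ is within $2h$ of a point where $|Q|\le C(Kh)^s$. Equivalence of norms on polynomials of degree at most $k$ gives

$$\|Q\|_B\le C(Kh)^s+CK^{-1}\|Q\|_B,\qquad|Q(x)|\le C\|Q\|_B.$$

Choose $K$ so large that the term $CK^{-1}\|Q\|_B$ can be absorbed. Then $|g(x)|=|Q(x)|\le Ch^s$. ∎

**Lemma 4.2**

Under the assumptions of Lemma 3.3, let $r\in H(s,L)$. Let $h=h_n\to0$ satisfy $nh^sF(h)\ge(\ln n)^4$. Then for every $\epsilon>0$,

$$P(W_n>(1+\epsilon)c_sLh^s)\to0.$$

The convergence is uniform over $\lambda$-Lipschitz functions satisfying these assumptions.

Proof: Fix a small $\eta>0$. Divide $[a+h,b-h]$ into intervals with lengths between $\eta h$ and $2\eta h$. Their number is at most polynomial in $n$, and each has mass at least $c\eta F(h)$.

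Use time blocks of length $C\ln n$, so that the conditional law at the end of a block is within $n^{-2}$ of $\mu$. The probability that a given interval misses either kind of visit, with tolerance $(\eta h)^s$, is at most $2\exp(-c_\eta\ln^3n)$. Hence, with probability tending to one, for every $f\in\mathcal C_n$ each interval contains a point where $|f-r|\le(\eta h)^s$.

Interpolating at $k+1$ such points, taken from alternate intervals, gives

$$|(f-r)^{(j)}|\le C(\eta h)^{s-j}\quad\text{on }[a+h,b-h],\qquad0\le j\le k,$$

where $C$ depends only on $s$ and $L$. For $f_1,f_2\in\mathcal C_n$, apply Lemma 2.1(a) to $f_1-f_2$ at $a+h$ and $b-h$. This gives

$$\|f_1-f_2\|_M\le(2c_sL+C\eta^\gamma)h^s.$$

Take $\eta$ small. ∎

**Lemma 4.3**

Let $\mu$ be the stationary law of $r$ on $M$, and put $I=n\int\Delta(f-r)\,d\mu$.

(a) If both series start with law $\mu$, the laws of the data under $f$ and $r$ differ by at most $I$ in total variation.

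(b) Let $d=1$, let $f$ and $r$ be $\lambda$-Lipschitz with $\lambda<1$, and let $|f-r|\le1$. If each series starts in its own stationary law, the distance is at most $2I+o(1)$, uniformly in $f$ and $r$.

(c) If $[r]_s<L$, $z\in M$ and $n\mu(B(z,h_n))\to0$, then $ch_n^s$ is unavoidable for some $c>0$.

Proof: Couple the two series maximally until they separate. The probability that they first separate at time $t$ is at most $E_r\Delta((f-r)(\mathbf X_t))$. This proves (a).

For (b), apply (a) to $2n$ observations and discard the first $n$. The two attractors are a bounded distance apart. So by (4), the state of the $f$-series is then within $o(1)$ of its stationary law.

For (c), add to $r$ a smooth bump supported in $B(z,h_n)$, with height $2ch_n^s$ at $z$. For small $c$, the resulting function $f$ lies in $H(s,L)$, and $I\to0$. Under $P_r$, the band contains both $r(z)$ and $f(z)$ with probability at least $1-2\alpha-o(1)$. ∎

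**Lemma 4.4**

Let $\kappa=1$, $m=\lceil w_n^{1/3}\rceil$ and $T=\lfloor w_n/\Lambda\rfloor-m$. Let $v_j$ be independent and uniform on $[0,2\sigma]$. Let the weights satisfy $p_j\asymp\lambda^j$ and $\prod_{j=0}^{T-1}p_j\asymp\rho^T\lambda^{T(T-1)/2}$. Put

$$V(h)=P\Big(\sum_{j=0}^{T-1}p_jv_j\le h\Big).$$

If $h=(\theta+o(1))\delta_n^*(\lambda,\rho)$ with $\theta>0$, then

$$nh^sV(h)=\exp\{(\ln\theta+o(1))w_n/\Lambda\}.\tag{5}$$

This remains true if $\lambda$ depends on $n$ and has a limit in $(0,1)$.

Proof: The definitions give

$$\max_{j\le T}h/p_j=O(w_n\lambda^m),\qquad\lambda^{T+m}=O(h/w_n).\tag{6}$$

The simplex defining $V(h)$ therefore lies inside $[0,\sigma]^T$ for large $n$, and

$$V(h)=\frac{(h/2\sigma)^T}{T!\prod_{j<T}p_j}.$$

By Stirling's formula,

$$\ln V(h)=T\Big\{\ln\frac{h}{2\sigma\rho T}+1-\frac\Lambda2\Big\}+\frac{\Lambda T^2}2+O(\ln w_n).$$

The expression in braces equals $\ln\theta+s\Lambda-w_n+o(1)$. Moreover,

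$$-w_nT+\Lambda T^2/2=-\ln n+O(m^2),\qquad s\Lambda T+s\ln h=o(w_n).$$

Since $m^2=o(w_n)$, (5) follows. ∎

**Lemma 4.5**

Under the assumptions of Theorem 4.5, let $z$ be an endpoint of $M$.

(a) If $z$ is not on an edge cycle, then $F_z(h)\ge h^C$ for small $h$.

(b) Let $z$ be on a cycle with multiplier $\lambda<1$, let $z_1$ be its source, and put $\rho^2=|r'(z_1)|/\lambda$. Then (5) holds with $F_z$ in place of $V$.

(c) If $z$ is on a cycle with multiplier at least $1$, then for every $K$ we have $F_z(h)\le\exp(-K\ln^2h)$ for small $h$.

Proof: Call an endpoint thick if the bound in (a) holds. If $z'$ is a source of $z$, one step of the series gives

$$F_z(h)\ge chF_{z'}(ch),\qquad\text{and}\qquad F_z(h)\ge chF_{z'}(c\sqrt h)\ \text{ if }r'(z')=0.$$

So an endpoint is thick if one of its sources is an interior point or a thick endpoint. If both endpoints are sources of one endpoint, then the other has an interior source, and both are thick. A common source of $a$ and $b$ makes $r$ constant on $M$, and again both are thick.

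It follows that each endpoint that is not thick has a unique source, and that taking sources permutes these endpoints. If $r'$ vanished on a cycle of this permutation, we would have $F_z(h)\ge ch^2F_z(c\sqrt h)$. The finite nondecreasing function $J(u)=-\ln F_z(e^{-u})$ would then satisfy $J(u)\le3u+J(2u/3)$ for large $u$. This gives $J(u)=O(u)$, so $z$ would be thick. This proves (a).

Now let $z_0=z$ lie on an edge cycle, and let $z_{j+1}$ be the source of $z_j$. In a two-sided stationary series, put $D_j=|y_{-j}-z_j|$. Let $v_j=\sigma-\xi_{-j}$ if $z_j=b$, and $v_j=\sigma+\xi_{-j}$ if $z_j=a$. Then

$$D_j=v_j+|r(y_{-j-1})-r(z_{j+1})|=v_j+|r'(z_{j+1})|D_{j+1}\big(1+O(D_{j+1})\big).\tag{7}$$

Also $D_{j+1}\le CD_j$, because the source is unique and $r'$ is nonzero there. Put $p_j=\prod_{i=1}^j|r'(z_i)|$.

In case (b), these weights satisfy the assumptions of Lemma 4.4. If $j\le T$ and $D_1,\dots,D_j\le w_n^{-2}$, iteration of (7) gives

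$$D_0=(1+O(1/w_n))\Big(\sum_{i<j}p_iv_i+p_jD_j\Big).\tag{8}$$

If $D_0\le h$, then induction, using (6) and $D_{j+1}\le CD_j$, gives $D_j\le2h/p_j=o(w_n^{-2})$ for all $j\le T$. Hence $F_z(h)\le V((1+o(1))h)$.

Conversely, suppose that $D_T\le\lambda^m$ and $\sum_{j<T}p_jv_j\le h$. Induction from $j=T$ downward gives $D_j\le2h/p_j$. Then (6) and (8) give $D_0\le(1+o(1))h$. The two conditions are independent.

The first has probability at least $e^{-Cm^2}$. To see this, fix a small $\eta$ and a large integer $K$. Require $D_{T+Km}\le\eta$, and $v_j\le c\lambda^m$ for $T\le j<T+Km$. Near the cycle, (7) contracts over each period, so these requirements force $D_T\le\lambda^m$. Their probability is at least $F(\eta)(c\lambda^m)^{Km}$. Since $m^2=o(w_n)$, (b) follows.

In case (c), the $p_j$ are bounded below. Fix $\epsilon>0$ and put $\ell=\ln(1/h)$. For small $h$, induction in (7) shows that $D_0\le h$ implies

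$$v_j\le D_j\le Che^{\epsilon j}\le C\sqrt h,\qquad j\le\ell/2\epsilon.$$

This has probability at most $\exp(-\ell^2/5\epsilon)$ for small $h$. Since $\epsilon$ is arbitrary, (c) follows. ∎

The last lemma replaces stability by monotonicity in the amplitude. Differentiating a monotone quantity at almost every parameter value is a device familiar from Struwe (1988).

**Lemma 4.6**

Let $r$ be as in Theorem 4.4. For almost every $\sigma$, every density satisfying (2) and every attractor, the hypothesis of Lemma 4.1 holds for small $h$ with $T\le C\ln(1/h)$ and $p\ge\exp(-C\ln^2h)$.

Proof: A $\tau$-chain is a finite sequence with $|x_{i+1}-r(x_i)|<\tau$. Let $S(x_0,\tau)$ be the set of ends of $\tau$-chains that start at $x_0$ and have at least one step. It is a bounded union of open intervals of length $2\tau$. Its Lebesgue measure is nondecreasing in $\tau$. For almost every $\sigma$, this measure has a finite derivative at $\tau=\sigma$ for every rational $x_0$. Fix such a $\sigma$.

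Choose $x'\in M$ and a rational $x_0$ within $\sigma/4$ of $r(x')$. Then $x_0\in M$. The set $S=S(x_0,\sigma)$ lies in $M$ and has invariant closure, so it is dense in $M$. Put $\epsilon_j=2^{-j}\sigma$, $S_0=\emptyset$, and $S_j=S(x_0,\sigma-\epsilon_j)$ for $j\ge1$.

By the choice of $\sigma$, the set $S\setminus S_j$ has measure at most $C\epsilon_j$. Since $S$ is a union of intervals of length $2\sigma$, every point of $M$ is within $C\epsilon_j$ of $S_j$, for $j\ge1$. The sets $S_j$ have a bounded number of components. So $S_j\setminus S_{j-1}$ can be divided into at most $K$ cells of diameter at most $\epsilon_{j+1}$, with $K$ independent of $j$.

We claim that each $x\in S_j$ is the end of a $(\sigma-\epsilon_{j+1})$-chain from $x_0$ with at most $Kj$ steps. Take a $(\sigma-\epsilon_j)$-chain to $x$. By induction, its last point in $S_{j-1}\cup\{x_0\}$ can be reached in at most $K(j-1)$ steps of the required size. All later points lie in $S_j\setminus S_{j-1}$.

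Shorten this later part as follows. From the current point $x_i$, go directly to the last point of the chain that lies in the same cell as $x_{i+1}$. Each step gains an error of at most $\epsilon_{j+1}$, and no cell is used twice. This proves the claim.

Put $\eta=c\epsilon_j^{1/\min(s,1)}$ with $c$ small. From within $\eta$ of one point of the shortened chain, every point within $\eta$ of the next is reached by an input of size at most $\sigma-\epsilon_{j+2}$. By (2), a series that starts within $\eta$ of $x_0$ follows the whole chain within $\eta$ with probability at least

$$(c\eta\epsilon_j^{\kappa-1})^{Kj}\ge e^{-Cj^2}.$$

Finally, apply Lemma 3.1(b) to $\{x\in M:|r(x)-r(x')|<\sigma/4\}$ and take one more step. From any state in $M$, the series enters $B(x_0,\eta)$ in a bounded number of steps with probability at least $c\eta$. Choose $j$ so that $\epsilon_j$ is of the order of a small multiple of $h$. ∎

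**Proof of Theorem 4.1**

*Upper bound.* Let $T=\lceil w_n/\Lambda\rceil$ and let $K$ be large. Write $x\in M$ as $\Phi_T(x',\mathbf u)$ with $x'\in M$. Start the series anywhere in $M$ and require

$$|\xi_{T-j}-u_{T-j}|\le Ke^{-w_n}\lambda^{-j},\qquad0\le j<T.$$

By (3), the final state is within $h=CK\delta_n$ of $x$. By (2), $P(|\xi_1-u|\le t)\ge c\min(t,1)^\kappa$ whenever $|u|\le\sigma$. So the probability $p$ of the requirement satisfies, for large $n$,

$$-\ln p\le\kappa\sum_{j\ge0}(w_n-\ln K-j\Lambda)_++Cw_n\le\ln n-\Big(\frac\kappa\Lambda\ln K-C\Big)w_n.$$

Here $C$ does not depend on $K$. For $K$ large enough, $ph^{s\kappa}\lfloor n/(T+1)\rfloor\ge e^{w_n}$ for large $n$. The bound in Lemma 4.1 is then summable.

*Lower bound.* We use two functions of the first lag only, so that the data are $n+d$ consecutive values of a first order series. Let $r_0(x)=\lambda x$ and $b=\sigma/(1-\lambda)$. Under $r_0$,

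$$b-y_0=\sum_{j\ge0}\lambda^jv_j,\qquad v_j=\sigma-\xi_{-j},$$

and $v_j$ has density at most $Cv^{\kappa-1}$. Let $h=\delta_n/K$. Dirichlet's integral and Stirling's formula give, for large $n$,

$$P(b-y_0\le h)\le\frac{C^Th^{\kappa T}\lambda^{-\kappa T(T-1)/2}}{\Gamma(\kappa T+1)}\le\frac1n\exp\Big\{-\Big(\frac\kappa\Lambda\ln K-C\Big)w_n\Big\}.$$

This is $o(1/n)$ when $K$ is large.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Put

$$r_1(x)=r_0(x)-ch^s\chi((x-b+h)/h).$$

For small $c$ and large $n$, we have $[r_1]_s\le L$ and $0\le r_1'\le\lambda$. Thus both functions belong to $\mathcal R$. By Lemma 4.3(b), the total variation distance between their data laws tends to zero.

The largest attainable value is the fixed point of $r_i+\sigma$. Hence

$$\beta(r_0)-\beta(r_1)=ch^s/(1-\lambda)=o(h).$$

The state with all coordinates equal to $b-h/2$ belongs to both attractors, since under each model it is fixed by an admissible constant input. There the two functions differ by $ch^s$. An estimator with error less than half of the relevant difference identifies the model. This gives both lower bounds.

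*Upper bound for $\beta(r)$.* Estimate it by $\sup\{\beta(f):f\in\mathcal C_n\cap\mathcal R\}$. Take an $r$-path in $M$ and replace $r$ by $f$ one step at a time, starting with the last step. By stability of $f$, the final state moves by at most $A\|f-r\|_M/(1-\lambda)$. Both attractors consist of limits over the same input sequences, so

$$|\beta(f)-\beta(r)|\le2AW_n/(1-\lambda).\qquad∎$$

**Proof of Theorem 4.2**

Use $m$, $T$ and $V$ from Lemma 4.4, with $p_j=\lambda^j$ and $\rho=1$.

*Upper bound.* Let $r\in\mathcal R$, and let $z$ be an endpoint of its attractor, which is an interval. Take a path of length $T+m$ in $M$ ending at $z$, and let $u_j$ be its input $j$ steps before the last one. Let $v_j$ be the signed displacement of $\xi_{-j}$ from $u_j$ toward the farther end of $[-\sigma,\sigma]$. The $v_j$ are independent, with density $1/2\sigma$ on $[0,\sigma]$.

Let $h=\theta\delta_n^*$ with $\theta>1$. Require that all these $v_j$ be nonnegative, that $\sum_{j<T}\lambda^jv_j\le h$, and that $v_j\le\lambda^m$ for $T\le j<T+m$. This has probability at least $e^{-Cm^2}V(h)$. By (3) and (6), it implies $|y_0-z|\le h'$, where $h'=(1+C/w_n)h$.

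By (5), $n(h')^sF(h')\ge e^{cw_n}$ uniformly over $\mathcal R$. Apply Lemma 4.2, with $\theta$ close to $1$.

*Lower bound.* Let $\lambda_n=\lambda-1/\ln n$, $r_0(x)=\lambda_nx$ and $b=\sigma/(1-\lambda_n)$. Note that $\delta_n^*(\lambda_n,1)/\delta_n^*(\lambda,1)\to1$. Take $h=(1-\epsilon)\delta_n^*(\lambda,1)$ and $G$ from Lemma 2.1, and put

$$f^\pm(x)=r_0(x)\pm Lh^sG((x-b+h)/h).$$

Since $h^{s-1}=o(1/\ln n)$, these functions are increasing and belong to $\mathcal R$ for large $n$. Under $r_0$ we have $F_b(h)\le V(h)$, where $V$ is now formed with $\lambda_n$. By (5), $nh^sF_b(h)\to0$. By Lemma 4.3(b), the distance between the data laws under $f^+$ and $f^-$ tends to zero.

Their attractors have right endpoints $b+O(h^s)$, so both contain $b-\epsilon h$. At that point,

$$\tfrac12(f^+-f^-)=(1-\epsilon)^{2s+1}\psi_n.$$

Since $\epsilon$ is arbitrary, the lower bound follows as before. ∎

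**Proof of Theorem 4.3**

(a) The Jacobian determinant of $\Phi(\cdot,u)$ is $\pm\partial r/\partial x_d$. By the inverse function theorem, compactness and invariance, there is a $c_1\in(0,1)$ such that $D(\Phi(x,u))\ge c_1D(x)$ for $x\in M$.

Divide the innovations preceding a stationary state $\mathbf X$ into blocks of length $d$, numbered backward from $j=0$. If $D(\mathbf X)\le h$, then by Lemma 3.1(c), block $j$ contains an innovation within $Chc_1^{-jd}$ of $\pm\sigma$. For small $h$ and $j\le c\ln(1/h)$, each of these independent events has probability at most $h^{1/2}$. Therefore

$$\mu\{D\le h\}\le\exp(-c\ln^2h).$$

Apply Lemma 4.3(c) at any boundary point, with $h=\exp(-C\sqrt{\ln n})$ and $C$ large.

(b) The upper bound follows from Theorem 4.1, applied with any stability rate between $\lambda$ and $1$.

For the lower bound, let $\mathbf B$ be the companion matrix and $\mathbf e$ the first coordinate vector. The vectors $\mathbf e,\mathbf B\mathbf e,\dots,\mathbf B^{d-1}\mathbf e$ form a basis, so $|\mathbf B^j\mathbf e|\ge c\|\mathbf B^j\|\ge c\lambda^j$. Apply the Borel–Cantelli lemma to a Gaussian random vector. It yields a vector $\mathbf a$ such that $a_j=\langle\mathbf a,\mathbf B^j\mathbf e\rangle$ satisfies $|a_j|\ge cj^{-2}\lambda^j$ for all $j\ge j_0$.

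Let $z$ maximize $\langle\mathbf a,\cdot\rangle$ on $M$. Then

$$\langle\mathbf a,z-\mathbf X_1\rangle=\sum_{j\ge0}|a_j|v_j,\qquad v_j=\sigma-\operatorname{sign}(a_j)\xi_{-j}\ge0.$$

With $\ell=\ln(1/h)$, it follows that

$$\mu(B(z,h))\le\prod_{j_0\le j\le\ell/\Lambda}(Chj^2\lambda^{-j})^\kappa=\exp\Big\{-\frac{\kappa\ell^2}{2\Lambda}+O(\ell\ln\ell)\Big\}.$$

For $\ell=(1+\epsilon)w_n$, this is $o(1/n)$. Lemma 4.3(c) completes the proof, since $\epsilon$ is arbitrary. ∎

**Proof of Theorem 4.4**

Take $h=\exp(-c\sqrt{\ln n})$ in Lemma 4.6, with $c$ so small that $p\ge n^{-1/2}$. The bound in Lemma 4.1 is then summable. ∎

**Proof of Theorem 4.5**

Part (a) follows from Lemmas 4.5(a) and 4.2. Part (c) follows from Lemmas 4.5(c) and 4.3(c).

For (b), let $h=\theta\delta_n^*(\lambda,\rho)$. For large $n$, $\delta_n^*(\lambda,\rho)$ is the largest of the widths assigned to the endpoints by Lemma 4.5(b). If $\theta>1$, Lemma 4.5 and the monotonicity of $h^sF_z(h)$ give $nh^sF(h)\ge e^{cw_n}$. Lemma 4.2 gives the upper bound.

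Now let $\theta<1$. By symmetry, assume that the largest width belongs to $b$. Then $nh^sF_b(h)\to0$. We construct $f^\pm\in H(s,L)$ that equal $r$ to the left of $b-h$ and differ from it by $O(h^s)$ on $M$.

If $s$ is an integer, replace $r^{(s)}$ by $\pm L$ on $[b-h,b]$ and integrate from $b-h$. Then $(f^+-f^-)(b)/2=c_sLh^s$.

Otherwise, put

$$f^\pm(x)=r(x)\pm(1-\epsilon)Lh^sG((x-b+h)/h).$$

To check the seminorm, fix a small $\eta$. For pairs near $b$ at distance at most $\eta$, the Hölder quotient of $r^{(k)}$ is at most $C\eta^{1-\gamma}\le\epsilon L$. Other pairs at such distances are unaffected. At greater distances, the perturbation contributes $O((h/\eta)^\gamma)\le L-[r]_s$. So $f^\pm\in H(s,L)$ for large $n$, and $(f^+-f^-)(b)/2=(1-\epsilon)^2c_sLh^s$.

By Lemma 4.3(a), under $P_r$ a band contains both $f^+(b)$ and $f^-(b)$ with probability at least $1-2\alpha-o(1)$. Take $\theta$ close to $1$ and $\epsilon$ small. ∎

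## 5 The Simulated Model

Xiong and Milliken (1996) used uniform innovations with $\sigma=1/2$ and

$$r(x)=\frac{x+\sin x}{1+x^2}.$$

Since $r(0)=0$ and $r'(0)=2$, this model is not stable in the sense of Definition 3.2.

**Theorem 5.1**

For this model, let $s>0$ and $L>[r]_s$. Then $W_n$ is of exact order $n^{-2s/(2s+3)}$ in probability. No band with a fixed error level below $1/2$ has half-width on $M$ of smaller order in probability.

Proof: The numerator of $r'$ is

$$N(x)=1-x^2+(1+x^2)\cos x-2x\sin x.$$

We have $N(0)>0>N(1)$, and $N'(x)=-2x-(3+x^2)\sin x<0$ on $(0,3)$. So on $[-3,3]$ the odd function $r$ has a unique maximizer $x^*\in(0,1)$, with $r''(x^*)<0$. Also $|r|\le1$. Put $b=r(x^*)+1/2$, which is about $1.43$. The interval $M=[-b,b]$ is invariant.

From any state, the series enters $[-1,1]$ in one step with probability at least $1/2$. On that interval,

$$|r(x)-x|=\frac{|\sin x-x^3|}{1+x^2}\le0.4,$$

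so the next value has density $1$ on $[x-0.1,x+0.1]$. After a fixed number of steps, the density is therefore bounded below on $[-1,1]$. After one more step it is at least $c(b-|y|)^{1/2}$ on $M$, because both extrema of $r$ are quadratic. Thus $M$ is an attractor. Since the stationary density is at most $1$, the quadratic maximum also gives $F_b(h)\le Ch^{3/2}$.

Let $h=Kn^{-2/(2s+3)}$, and divide $M$ into intervals with lengths between $h$ and $2h$. The $j$-th interval from the nearer end is reached in a fixed number of steps with probability at least $ch^{3/2}j^{1/2}$. The argument of Lemma 4.1 gives

$$P(W_n>Ch^s)\le4\sum_{j\ge1}\exp(-cK^{s+3/2}j^{1/2}),$$

which tends to zero as $K\to\infty$.

For small $K$, add to $r$ a bump of width $h$ and height $ch^s$ at $b$. The quantity $I$ in Lemma 4.3 is at most $CK^{s+3/2}$. So a band has width at least $ch^s$ at $b$ with probability at least $1-2\alpha-CK^{s+3/2}$. ∎

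On a closed interval inside $(-b,b)$, the same argument gives the faster rate $(\ln n/n)^{s/(s+1)}$. The edge therefore determines the uniform error in this model too.

## 6 Conclusions

For stable autoregressions with innovations satisfying (2), no choice of kernel, wavelet or smoothing parameter gives a polynomial minimax rate on the whole support. The series can leave a strip of width about $\delta_n$ almost unvisited, and the best that can be done is to extrapolate across it. To reach a uniform error $\epsilon$ over the class of Theorem 4.1, the sample size must satisfy

$$\ln n\ge(1+o(1))\frac{\kappa\ln^2(1/\epsilon)}{2s^2\ln(1/\lambda)}.$$

The same cost applies to estimating the largest value the series can take. The model simulated by Xiong and Milliken avoids it because its extreme values are produced from interior states.

The exact constants here are limited to first order models with uniform innovations, and Theorem 4.4 is limited to first order models. For an individual nonlinear model of higher order that is stable and satisfies Theorem 4.3(a), we have shown that $-\ln W_n$ is of order $\sqrt{\ln n}$, but we have not identified the constant.
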